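# A Short Proof of the Error Rate and Scaling Law for Learning Markov Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Tan, Anandkumar and Willsky proposed learning a discrete Markov forest by deleting from the Chow-Liu tree every edge whose empirical mutual information is below a threshold $\epsilon_n$. They gave an error rate for a fixed model and a scaling law for models of growing dimension $d$. We derive both from one finite-sample inequality, whose proof takes less than a page. An elementary lower bound shows that their fixed-model exponent is exact. In high dimensions, $n>C\log d$ samples suffice, with a threshold that depends only on $n$ and $d$. We also show that the threshold cannot in general tend to zero when $d$ is exponential in $n$.

**Keywords:** Graphical models, Chow-Liu algorithm, Moderate deviations, Data processing, Method of types.

## 1. Introduction

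The algorithm of Chow and Liu (1968) always returns a spanning tree, so it cannot recover a disconnected graph. The CLThres algorithm of Tan, Anandkumar and Willsky (2010, 2011), henceforth TAW, corrects this by pruning weak edges. Two questions arise. How fast does the error probability decay for a fixed model? How fast may the number of nodes $d$ and the number of edges $k$ grow with the number of samples $n$?

TAW answer the first question by splitting the error into Chow-Liu, underestimation and overestimation terms. They analyze the last through a Euclidean approximation, Lagrangian duality and a semidefinite program. For the second question they need a further argument that the exponents do not vanish as the model grows.

This paper replaces these steps with one observation. For small $\epsilon$, CLThres with threshold $\epsilon$ is correct whenever every pairwise empirical distribution is within divergence $\epsilon$ of the truth. How small $\epsilon$ must be does not depend on $d$.

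### 1.1 Main Contributions

First, we turn this observation into the bound
$$\mathbb P(\text{error})\le d^2(n+1)^{r^2}e^{-n\epsilon},$$
where $r$ is the alphabet size. TAW's "Moderate Deviations" and "Achievability" theorems both follow by substitution. The proof solves no optimization problem and uses no local expansion.

Second, we prove their accompanying lower bound with the optimal constant $1$ in place of a model-dependent constant.

Third, we clarify the role of the threshold in the scaling law. The statement in TAW's talk leaves the threshold unspecified, and we prove it under a weaker condition on $(n,d,k)$. The journal statement also takes $\epsilon_n\to0$. We meet that requirement whenever $\log d=o(n)$, and show by example that the journal statement can fail outside this range.

### 1.2 Related Work

The closest work is TAW (2011, Theorems 3 and 5), which contains the only earlier analysis of these statements known to us. For trees, Tan, Anandkumar, Tong and Willsky (2011) found the error exponent by comparing each non-edge with the edges on its path. We use the same comparison.

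Liu et al. (2011) and Nikolakakis et al. (2019) deduce structure recovery from uniformly accurate estimates of mutual information, treating the gap between competing mutual informations as a parameter. We follow this pattern within each component. It does not by itself give TAW's theorems, for two reasons: the gap must be bounded below uniformly in $d$, and a Hoeffding-type bound at accuracy $\epsilon$ has an exponent of order $n\epsilon^2$ rather than $n\epsilon$. Bresler and Karzand (2020) obtain sharp sample complexities for the special case of zero-field Ising trees.

The two inequalities that remove these obstacles are known. Gretton and Györfi (2010), in testing independence, bound the empirical mutual information by the divergence from the product of the true marginals. The contraction of information under a Doeblin minorization is a standard strong data processing inequality; see Raginsky (2016). Our contribution is to combine them into a complete analysis of CLThres.

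### 1.3 Organization of Paper

Sections 2 and 3 describe the model and the algorithm. Section 4 treats fixed models, Section 5 treats growing models, and Section 6 concludes. The core of the argument is Appendix A, and the remaining proofs are in Appendices B–D.

## 2. Preliminaries and Problem Formulation

Let $\mathcal X=\{1,\dots,r\}$ and $V=\{1,\dots,d\}$, with $r,d\ge2$. Logarithms are natural. For a distribution $Q$ on $\mathcal X^2$ with marginals $Q_1,Q_2$, the mutual information is $I(Q)=D(Q\|Q_1\times Q_2)$.

A distribution $P$ on $\mathcal X^d$ is *forest-structured* if
$$P(x)=\prod_{i\in V}P_i(x_i)\prod_{(i,j)\in E_P}\frac{P_{ij}(x_i,x_j)}{P_i(x_i)P_j(x_j)}$$
for an acyclic edge set $E_P$. Write $k=|E_P|$. As in TAW (2011, Section 2), these marginals are positive and the forest is minimal, so $I(P_e)>0$ for $e\in E_P$.

Call a pair of nodes *separated* if they lie in different components of the forest. The factorization implies that the variables of a separated pair are independent, and that the variables along a path form a Markov chain.

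We use the following textbook facts (Cover and Thomas, 2006, Chapters 2 and 11).

- *Data processing:* if $X-Y-Z$ is a Markov chain, then $I(X;Z)\le I(X;Y)$.
- *Convexity:* for a fixed input law, mutual information is convex in the channel.
- *Pinsker's inequality:* $\|Q-R\|_1^2\le 2D(Q\|R)$.
- *Types:* put $M_n=(n+1)^{r^2}$. If $\widehat R$ is the empirical distribution, or type, of $n$ i.i.d. samples from a law $R$ on $\mathcal X^2$, then for every $t>0$ and every type $Q$ with denominator $n$,
$$\mathbb P\big(D(\widehat R\|R)\ge t\big)\le M_ne^{-nt},\qquad \mathbb P(\widehat R=Q)\ge M_n^{-1}e^{-nD(Q\|R)}.\tag{1}$$

Splitting the logarithm also gives
$$D(Q\|R_1\times R_2)=I(Q)+D(Q_1\|R_1)+D(Q_2\|R_2)\ \ge\ I(Q).\tag{2}$$

The problem is to recover $E_P$ from $n$ i.i.d. samples of $P$, without knowing $k$ or the strength of the weakest edge.

## 3. The CLThres Algorithm

Given a threshold $\epsilon>0$, the algorithm has three steps.

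1. Compute the pairwise types $\widehat P_{ij}$ and the weights $\widehat I_{ij}=I(\widehat P_{ij})$.
2. Find a maximum-weight spanning tree $T$ of the complete graph on $V$, breaking ties arbitrarily.
3. Output $\widehat E=\{e\in T:\widehat I_e\ge\epsilon\}$.

The error event is $\mathcal A_n=\{\widehat E\ne E_P\}$. We need only the two usual exchange properties of $T$.

**Lemma 1 (Exchange Properties).**

*(a) An edge that is strictly lighter than all other edges of some cycle is not in $T$.*

*(b) If $\widehat I_{ij}\ge\epsilon$, then $\widehat E$ contains a path from $i$ to $j$.*

**Proof.** (a) Otherwise, delete that edge from $T$. Another edge of the cycle joins the two resulting parts and gives a heavier tree.

(b) Each edge of the path from $i$ to $j$ in $T$ has weight at least $\widehat I_{ij}$, since otherwise exchanging it for $(i,j)$ gives a heavier tree. So the whole path survives Step 3. ∎

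## 4. A Convergence Result for Fixed Model Size

### 4.1 Error Rate

**Theorem 2 (Moderate Deviations).** *Fix a forest-structured $P$, and run CLThres with thresholds satisfying*
$$\epsilon_n\to0,\qquad \frac{n\epsilon_n}{\log n}\to\infty.\tag{3}$$
*Then*
$$\limsup_{n\to\infty}\frac1{n\epsilon_n}\log\mathbb P(\mathcal A_n)\le-1.\tag{4}$$
*More precisely, if $k<d-1$, then*
$$\log\mathbb P(\mathcal A_n)=-n\epsilon_n+O(\log n).\tag{5}$$
*If $k=d-1$, then $\limsup_n n^{-1}\log\mathbb P(\mathcal A_n)<0$.*

### 4.2 Interpretation of Result

For $k<d-1$, TAW bound the limit inferior of the sequence in (4) from below by $-C_P$, for some $C_P>1$. By (5), the limit exists and equals $-1$.

Identity (2) explains this constant. An independent pair must deviate by divergence at least $\epsilon$ to display empirical mutual information $\epsilon$. If its marginals do not move, exactly that divergence is needed.

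### 4.3 Proof Idea

For $\gamma>0$ and $\kappa\in(0,1)$, call a forest-structured $P$ *$(\gamma,\kappa)$-regular* if
$$I(P_e)\ge\gamma\quad\text{and}\quad P_e(a,b)\ge\kappa\qquad\text{for all }e\in E_P,\ a,b\in\mathcal X.$$
Every fixed model is regular for some $\gamma$ and $\kappa$. All our upper bounds come from the following result.

**Proposition 3 (Finite-Sample Bound).** *There is $\tau=\tau(r,\gamma,\kappa)>0$ with the following property. If $P$ is $(\gamma,\kappa)$-regular and has $N$ separated pairs, then for all $n\ge1$ and $0<\epsilon\le\tau$,*
$$\mathbb P(\mathcal A_n)\le M_n\Big[Ne^{-n\epsilon}+\Big(\tbinom d2-N\Big)e^{-n\tau}\Big]\le d^2M_ne^{-n\epsilon}.\tag{6}$$

The proof, in Appendix A, supposes that all pairwise types are accurate and looks at each pair in turn. A separated pair falls below the threshold by (2). Any other non-edge is lighter than every edge on its path, so Lemma 1(a) excludes it. Lemma 1(b) then forces the true edges into the output. Appendix B deduces Theorem 2.

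## 5. High-Dimensional Structural Consistency

### 5.1 An Achievable Scaling Law

Now let $P$, $d$ and $k$ depend on $n$, with $r$ fixed. TAW assume that there are constants $I_{\inf}>0$ and $\kappa\in(0,1)$ such that, throughout the sequence:

- **(A1)** every edge has mutual information at least $I_{\inf}$;
- **(A2)** every entry of every pairwise marginal is at least $\kappa$.

We need (A2) only on edges.

**Theorem 4 (Achievability).** *Assume (A1) and (A2). Let $\eta_n$ be any positive sequence satisfying the conditions in (3), such as $n^{-1/2}$, and run CLThres with*
$$\epsilon_n=\eta_n+\frac{2\log d}{n}.\tag{7}$$
*There is $C=C(r,I_{\inf},\kappa)$ such that, if $n>C\log d$, then for all large $n$,*
$$\mathbb P(\mathcal A_n)\le M_ne^{-n\eta_n}\longrightarrow0.$$
*In particular, with $C_1=C_2=C$ and any $\delta>0$, the error probability tends to zero under TAW's condition*
$$n>\max\big\{C_1\log d,\ C_2\log k,\ (2\log(d-k))^{1+\delta}\big\}.\tag{8}$$
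*If all the models are trees and $n>C\log d$, it also tends to zero with $\epsilon_n=\eta_n$.*

The proof is in Appendix C.

### 5.2 Remarks on the Threshold

The threshold (7) requires no knowledge of $I_{\inf}$, $\kappa$ or $k$. It satisfies (3) whenever $\log d=o(n)$.

TAW's suggested threshold $n^{-\beta}$ is also covered by (6). It succeeds if $n>(2\log d)^{1+\delta}$ and $0<\beta<\delta/(1+\delta)$, because then $\log(d^2M_n)=o(n^{1-\beta})$.

Condition (8), however, allows $d$ to be exponential in $n$ when $d-k$ is small. In that regime a vanishing threshold can fail, whatever its rate.

**Proposition 5 (Failure of Vanishing Thresholds).** *Fix $c>0$ and let $d\ge e^{cn}$. There are binary models with $d-k=2$ satisfying (A1) and (A2) for which $\mathbb P(\mathcal A_n)\to1$ for every threshold sequence $\epsilon_n\to0$.*

The proof is in Appendix D. Given any $C_1,C_2,\delta>0$, take $c<1/\max\{C_1,C_2\}$ and $d=\lceil e^{cn}\rceil$. These models satisfy (8) for large $n$. Thus Theorem 5 of TAW (2011), read with its standing assumption (3), needs a correction. The threshold (7) supplies one while keeping the entire range (8).

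## 6. Concluding Remarks

One union bound over pairs gives both the exact fixed-model exponent of CLThres and its consistency with $O(\log d)$ samples. The sum in (6) runs over separated pairs, of which there are at least $d-1$ in any disconnected forest. This is why the threshold must scale with $\log d$ rather than $\log(d-k)$. We have not tried to optimize the dependence of $C$ on $r$, $I_{\inf}$ and $\kappa$.

## Appendix A. Proof of Proposition 3

**Lemma 6 (Information Gap).** *Let $P$ be $(\gamma,\kappa)$-regular, and let $i,j$ be joined in $E_P$ by a path with at least two edges. For every edge $e$ of that path,*
$$I(P_{ij})\le(1-\kappa)I(P_e)\le I(P_e)-\kappa\gamma.$$

**Proof.** After reversing the path if necessary, it contains consecutive nodes $u,v,w$ with $e=(u,v)$. Every symbol $a$ satisfies
$$\mathbb P(X_w=1\mid X_v=a)\ge P_{vw}(a,1)\ge\kappa.$$
So the channel from $X_v$ to $X_w$ is a mixture $\kappa K_0+(1-\kappa)K_1$, where $K_0$ always outputs $1$ and $K_1$ is another channel.

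Let $Z$ be the output of $K_1$ on input $X_v$. The channel from $X_u$ to $X_w$ is then the same mixture of a constant channel and the channel from $X_u$ to $Z$. Data processing, convexity, and data processing again give
$$I(X_i;X_j)\le I(X_u;X_w)\le(1-\kappa)I(X_u;Z)\le(1-\kappa)I(X_u;X_v).$$
The second inequality of the lemma holds because $I(P_e)\ge\gamma$. ∎

**Proof of Proposition 3.** The function $I$ is uniformly continuous on the compact simplex of distributions on $\mathcal X^2$. By Pinsker's inequality, we can therefore choose $\tau\in(0,\gamma/2]$, depending only on $r,\gamma,\kappa$, such that for all $Q,R$,
$$D(Q\|R)<\tau\quad\Longrightarrow\quad|I(Q)-I(R)|<\kappa\gamma/2.\tag{9}$$

Suppose that $D(\widehat P_{ij}\|P_{ij})$ is less than $\epsilon$ for every separated pair and less than $\tau$ for every other pair. By (1) and a union bound, this fails with probability at most the middle expression in (6). We show that it implies $\widehat E=E_P$.

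If $(i,j)$ is separated, then $P_{ij}=P_i\times P_j$, and (2) gives $\widehat I_{ij}\le D(\widehat P_{ij}\|P_{ij})<\epsilon$. So $(i,j)\notin\widehat E$.

If $(i,j)$ is any other non-edge, then (9) and Lemma 6 give, for every edge $e$ on its path in $E_P$,
$$\widehat I_{ij}<I(P_{ij})+\kappa\gamma/2\le I(P_e)-\kappa\gamma/2<\widehat I_e.$$
So $(i,j)\notin\widehat E$ by Lemma 1(a). This proves $\widehat E\subseteq E_P$.

Finally, if $e\in E_P$, then (9) gives $\widehat I_e>\gamma/2\ge\epsilon$. By Lemma 1(b), its endpoints are joined by a path in $\widehat E\subseteq E_P$. Since $E_P$ is acyclic, that path is $e$ itself. Hence $\widehat E=E_P$. ∎

## Appendix B. Proof of Theorem 2

**Upper bounds.** For large $n$ we have $\epsilon_n\le\tau$, so (6) gives $\log\mathbb P(\mathcal A_n)\le-n\epsilon_n+O(\log n)$. Together with (3), this proves (4). For a tree, $N=0$, and (6) gives $\mathbb P(\mathcal A_n)\le d^2M_ne^{-n\tau}$.

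**Lower bound.** Suppose $k<d-1$. Fix a separated pair $(i,j)$, put $R=P_i\times P_j$, and let $3\rho>0$ be the smallest entry of $R$. The functions $I(\cdot)$ and $D(\cdot\|R)$ are smooth on the compact convex set of distributions with all entries at least $\rho$. Let $L$ be a Lipschitz constant for both on this set, in the maximum norm.

For $0\le t\le\rho$, form $R^t$ from $R$ by adding $t$ to the entries $(1,1),(2,2)$ and subtracting $t$ from the entries $(1,2),(2,1)$. The marginals do not change, so
$$I(R^t)=D(R^t\|R).$$
This quantity is continuous in $t$, zero at $t=0$, and positive at $t=\rho$. For large $n$, we can therefore choose $t$ so that it equals $\epsilon_n+L/n$.

Round each entry of $R^t$ up or down to a multiple of $1/n$, keeping the total equal to $1$. The resulting type $Q$ has all entries at least $\rho$ once $n\ge1/\rho$. Hence
$$I(Q)\ge\epsilon_n,\qquad D(Q\|R)\le\epsilon_n+2L/n.$$
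If $\widehat P_{ij}=Q$, then by Lemma 1(b) the output connects $i$ to $j$, which is an error. By (1),
$$\mathbb P(\mathcal A_n)\ge M_n^{-1}e^{-n\epsilon_n-2L}.$$
This completes the proof of (5). ∎

## Appendix C. Proof of Theorem 4

Take $\tau=\tau(r,I_{\inf},\kappa)$ and $C=3/\tau$. If $n>C\log d$, then $\epsilon_n<\eta_n+2\tau/3\le\tau$ for large $n$. By (6),
$$\mathbb P(\mathcal A_n)\le d^2M_ne^{-n\epsilon_n}=M_ne^{-n\eta_n}\to0.$$
For trees with $\epsilon_n=\eta_n$, we have $N=0$, so for large $n$ the bound is $d^2M_ne^{-n\tau}\le M_ne^{-n\tau/3}\to0$. ∎

## Appendix D. Proof of Proposition 5

Let $X_1,X_2$ be independent uniform bits. For $3\le j\le d$, let $X_j$ be a copy of $X_2$ flipped independently with probability $1/4$. The forest consists of the isolated node $1$ and a star centered at $2$, so $d-k=2$. All edges have the same positive mutual information, and all pairwise probabilities are at least $1/8$.

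Choose $\alpha\in(0,1)$ with $\alpha\log4<c$, and put $m=\lfloor\alpha n\rfloor$. Say that a leaf *matches* if it agrees with $X_1$ in each of the first $m$ samples. Given the samples of $X_1$ and $X_2$, the leaves match independently, each with probability at least $4^{-m}$. The probability that none matches is thus at most
$$\exp\big(-(d-2)4^{-m}\big)\to0.$$

Let $J$ be the first matching leaf, with $J=3$ if there is none. Since $J$ depends only on the first $m$ samples, the remaining $n-m$ samples of $(X_1,X_J)$ are i.i.d. with the uniform law $U$ on $\{0,1\}^2$. Apply the law of large numbers to these samples and to the first $m$ samples of $X_1$. This gives
$$\widehat P_{1J}\to\alpha U_{=}+(1-\alpha)U\quad\text{in probability},$$
where $U_=$ is uniform on $\{(0,0),(1,1)\}$.

The limit has uniform marginals but differs from $U$, so its mutual information is positive. Since $\epsilon_n\to0$, we have $\widehat I_{1J}\ge\epsilon_n$ with probability tending to one. By Lemma 1(b), node $1$ is then not isolated in $\widehat E$, which is an error. ∎
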